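# Positive Results for Active Learning with Misspecified Strictly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active learning for classification when the model associated with a strictly convex surrogate loss is wrong. For convex classes of bounded functions with finite eluder dimension and entropy, and links with slope bounded above and below, we give an improper algorithm that solves only convex programs. Under every marginal distribution, it attains the label rates of the well-specified case, up to polynomial factors in these parameters and logarithms, until it reaches a floor set by the approximation loss. If the model merely *upper bounds* the noise, it attains the error rate the model predicts, with exponential label savings when that bound stays away from 1/2.

## 1 Introduction

Convex surrogate losses are the usual way to make learning from noisy labels tractable. Hanneke and Yang (2010) showed that they fit poorly with active learning: even under bounded noise, a proper active learner often cannot drive the excess surrogate risk below order $1/n$ with $n$ labels. The surrogate minimizer depends on the magnitude of the noise at distant points, and choosing queries does not help to estimate that magnitude. They asked whether an efficient active learner can still do well for the 0-1 loss when the surrogate is a good approximation.

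The answer is known to be yes when the model is *well specified*, meaning that some function in the class gives the exact noise rate at every point (Dekel, Gentile, and Sridharan, 2012; Hanneke and Yang, 2019). That assumption excludes the unmodeled noise that caused the difficulty. Hanneke and Yang (2019) left the general case open, and suggested that its guarantees should involve the approximation loss.

We prove a single inequality that holds for every distribution. It applies to convex classes of bounded functions with finite eluder dimension and entropy, such as bounded linear functions. It requires the *link* of the loss, which converts a function value into a noise rate, to have slope bounded above and away from zero. It has two consequences.

The first is that an upper bound on the noise is enough. Suppose that some unknown function and unknown link predict, at each point, at least as much noise as is really there. The true noise may vary arbitrarily below this bound. The algorithm then attains the predicted error rate, plus $\varepsilon$. For $d$-dimensional linear classes, when the predicted noise is bounded away from $1/2$, it uses $\tilde O(d^{7/2}\log(1/\varepsilon))$ labels under any marginal distribution. To our knowledge, the previous efficient distribution-free algorithms for this noise model are all passive, and use polynomially many labels in $1/\varepsilon$. Minimizing the surrogate risk can miss this error rate even with unlimited data.

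The second concerns arbitrary misspecification. Let $A$ be the approximation loss and $\beta$ the Tsybakov noise exponent. Knowing neither, the algorithm achieves excess error
$$O\big(A^{(1+\beta)/(2+\beta)}\big)+\tilde O\big(n^{-(1+\beta)/2}\big).$$
Both exponents are optimal. This answers the question of Hanneke and Yang (2019) for the classes and losses above.

The idea is to label regions without certifying that the labels are Bayes optimal. We find a region that has no outliers, and on which no function in the class is noticeably correlated with the label. If the unknown function is nearly constant there, it has one sign throughout, and the majority label is right at every point. If it varies, the model predicts a correlation that we did not observe. The noise must then be lower than predicted, by enough to pay for all the mistakes of the majority label. The algorithm never needs to know which case holds.

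In the first consequence, the benchmark is the error rate of the model, which can exceed the Bayes error. We prove that this cannot be avoided, and that the lower bound on the slope cannot be dropped.

Section 2 gives definitions, and Section 3 reviews earlier work. Section 4 states and proves the main theorem. Section 5 contains the lower bounds, and Section 6 discusses what remains open.

## 2 Definitions and Notation

Let $(X,Y)$ take values in $\mathcal X\times\{-1,+1\}$, with marginal $P$ and regression function $m(x)=\mathbb E[Y|X=x]$. An active learner sees independent unlabeled points from $P$ and may request the label of any of them. We ignore questions of measurability.

A classifier is a function $h:\mathcal X\to[-1,1]$ that predicts $+1$ with probability $(1+h(x))/2$. Comparing $h$ with one uniformly random threshold in $[-1,1]$ gives a deterministic classifier with the same expected error. We write
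$$\mathrm{er}(h)=\frac{1-\mathbb E[mh]}2,\qquad \mathrm{er}^*(m_0)=\frac{1-\mathbb E|m_0|}2 .$$
Thus $\mathrm{er}^*(m_0)$ is the Bayes error of the distribution with marginal $P$ and regression function $m_0$.

For a region $R\subseteq\mathcal X$, the symbols $P_R$, $\mathbb E_R$ and $\|\cdot\|_R$ denote probability, expectation and $L_2$ norm conditional on $X\in R$. For a sample $S$, $\mathbb E_S$ and $\|\cdot\|_S$ are the empirical versions.

Throughout, $\mathcal F$ is a convex class of functions $\mathcal X\to[-1,1]$ that contains $0$, and
$$\mathcal G=\{f-a: f\in\mathcal F,\ a\in[-1,1]\}.$$
If $g\in\mathcal G$ and $0\le c\le1$, then $cg\in\mathcal G$.

The algorithm accesses $\mathcal F$ through a deterministic *oracle*. The oracle maximizes a given linear combination of values of $g$ over $\{g\in\mathcal G:\|g\|_S\le s\}$, to a given additive tolerance. This is a convex program. For linear functions with weights and inputs in the unit ball of $\mathbb R^d$, it can be solved in polynomial time.

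### 2.1 Losses and Their Links

For $\Lambda\ge1$, a *$\Lambda$-link* is an odd function $\sigma:\mathbb R\to\mathbb R$ such that
$$z'-z\le\sigma(z')-\sigma(z)\le\Lambda(z'-z)\qquad\text{for all }z\le z'.$$
We regard $\sigma(f(x))$ as a model for $m(x)$.

Links arise from losses as follows. Let $\ell\ge0$ be twice continuously differentiable, with $\ell'<0<\ell''$. These are the strictly convex losses of Hanneke and Yang (2010). Let $\mathcal F_0$ be a convex class of functions into $[-B,B]$ that contains $0$. The *approximation loss* is
$$A_\ell=\inf_{f\in\mathcal F_0}\mathbb E\,\ell(Yf(X))-\inf_{f:\mathcal X\to\mathbb R}\mathbb E\,\ell(Yf(X)).$$

**Lemma 1.** *There are $\lambda,\Lambda,C>0$, depending only on $\ell$ and $B$, and a $\Lambda$-link $\sigma$, such that $\mathcal F=\lambda\mathcal F_0$ has values in $[-1,1]$ and $\inf_{f\in\mathcal F}\mathbb E(m-\sigma(f))^2\le CA_\ell$.*

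*Proof.* Put
$$w(z)=-\frac{\ell'(z)+\ell'(-z)}2>0,\qquad \sigma_\ell(z)=\frac{\ell'(-z)-\ell'(z)}{\ell'(-z)+\ell'(z)} .$$
The function $\sigma_\ell$ is odd, takes values in $(-1,1)$, and has a continuous positive derivative. Let $\lambda$ and $\lambda\Lambda$ be the minimum and maximum of this derivative on $[-B,B]$. Then $\lambda B<1$. Define $\sigma(z)=\sigma_\ell(z/\lambda)$ for $|z|\le\lambda B$, and extend it with slope $1$.

The conditional risk $\frac{1+m}2\ell(z)+\frac{1-m}2\ell(-z)$ has derivative $w(z)(\sigma_\ell(z)-m)$. Let $b$ bound both $\ell''$ and $2w$ on $[-B-1,B+1]$. From any $z\in[-B,B]$, a gradient step with step size $1/b$ moves by at most $1$. It lowers the conditional risk by at least $w(z)^2(\sigma_\ell(z)-m)^2/(2b)$. Taking expectations proves the claim. □

The logistic loss has $\sigma_\ell(z)=\tanh(z/2)$, and the exponential loss has $\sigma_\ell(z)=\tanh z$. For the quadratic loss with $B=1$, the conclusion holds directly, with $\sigma(z)=z$ and $\lambda=\Lambda=C=1$.

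### 2.2 The Complexity of the Class

Let $H(s)$ be the logarithm of the $s$-covering number of $\mathcal F$ in the supremum norm. Following Russo and Van Roy (2013), let the *eluder dimension* $K(s)$ be the greatest length of a sequence $(x_1,g_1),(x_2,g_2),\ldots$ in $\mathcal X\times\mathcal G$ such that, for every $j$,
$$|g_j(x_j)|>s\qquad\text{and}\qquad\sum_{i<j}g_j(x_i)^2\le s^2 .$$
Scaling the $g_j$ shows that $K(s)$ is nonincreasing.

We call $\mathcal F$ *$d$-dimensional* if it lies in a vector space of dimension $d$. In that case $H(s)\le d\log(3/s)$ and $K(s)=O(d\log(2d/s))$ for $s\le1$. We recall the standard argument for the second bound.

Let $d'\le d+1$ be the dimension of the span of $\mathcal G$. John's theorem gives coordinates in which $g(x)=\langle g,\phi(x)\rangle$, with $|\phi(x)|\le1$ and $|g|\le2\sqrt{d'}$. Put $V_j=\frac{s^2}{4d'}I+\sum_{i<j}\phi(x_i)\phi(x_i)^\top$. Then $g_j^\top V_jg_j\le2s^2$, so $\phi(x_j)^\top V_j^{-1}\phi(x_j)\ge1/2$, and $\det V_{j+1}\ge\frac32\det V_j$. Bounding the determinant by the trace, a sequence of length $L$ satisfies $(3/2)^L\le(1+4L/s^2)^{d'}$.

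## 3 Known Results for Passive and Active Learning

The *Tsybakov condition* with exponent $\beta$ states that $P(|m|\le t)\le at^\beta$ for all $t>0$. Under it, for losses such as those above, the bounds of Bartlett, Jordan, and McAuliffe (2006) give the surrogate minimizer excess error $O(A_\ell^{(1+\beta)/(2+\beta)})$. Under bounded noise they give $O(A_\ell)$. These are our baselines for the approximation term.

For a well-specified linear model, Dekel, Gentile, and Sridharan (2012) obtained the active rate $\tilde O(n^{-(1+\beta)/2})$ under arbitrary marginals. Extensions cover known links (Agarwal, 2013) and general classes (Hanneke and Yang, 2019; Zhu and Nowak, 2022; Sekhari, Sridharan, Sun, and Wu, 2023). Hanneke and Yang (2019) remark that an approximation loss below the target accuracy can be absorbed, and Zhu and Nowak (2022) allow uniform misspecification of at most $\varepsilon$. Ganju, Aiyer, Sriraman, and Sridharan (2025) assume instead that the surrogate minimizer on every subregion has the Bayes sign, with a margin. All of these works have a better dependence on the dimension than we obtain.

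The assumption that a model only upper bounds the noise was introduced by Chen, Koehler, Moitra, and Yau (2020). They gave an efficient passive learner for linear classes and monotone Lipschitz links, with the benchmark we use. Chandrasekaran, Kontonis, Stavropoulos, and Tian (2024) improved the sample size for known links under a margin condition.

Existing exponential label savings under arbitrary bounded noise need something more. They restrict the marginal (Zhang, Shen, and Awasthi, 2020), use queries stronger than labels (Kontonis, Ma, and Tzamos, 2024), or minimize the 0-1 loss and assume small disagreement (Puchkin and Zhivotovskiy, 2021).

A small example, in the spirit of Long and Servedio (2010), shows why lowering the noise can hurt. Give the points $-1,1,10$ probabilities $0.495,0.495,0.01$, and let $m$ take the values $0.04,0.04,1$ there. The constant model $0.04$ upper bounds the noise, and it predicts error $0.48$. The affine least squares fit is $0.0448+0.048x$. It has the wrong sign at $-1$, and its error is $0.495$.

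Several of our tools are borrowed. Labeling one region at a time comes from Diakonikolas, Gouleakis, and Tzamos (2019) and Chen et al. (2020). Correcting a predictor on its level sets is the method of multicalibration (Hébert-Johnson, Kim, Reingold, and Rothblum, 2018). Covariance arguments for unknown monotone links go back to Kalai (2004); see also Gollakota, Gopalan, Klivans, and Stavropoulos (2023). Repeated outlier removal is due to Blum, Frieze, Kannan, and Vempala (1998). The main new step is Lemma 5, which turns a test of limited accuracy into a guarantee with no additive estimation error.

### 3.1 Two Facts About Sampling

Fix $\delta'\in(0,1/2)$. Put $N(s)=\lceil C s^{-2}(H(s^2/512)+\log(2/(s\delta')))\rceil$, where $C$ is a large universal constant. An upper bound on the entropy may be used in its place.

**Lemma 2.** *Fix a region $R$, $u\in[-1,1]$ and $s\in(0,1]$. Let $S$ consist of $N(s)$ independent examples conditioned on $X\in R$. With probability at least $1-\delta'$, every $g\in\mathcal G$ satisfies:*

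*(a) if $\|g\|_R\le s$, then $\|g\|_S\le2s$;*

*(b) if $\|g\|_S\le2s$, then $\|g\|_R\le4s$;*

*(c) if $\|g\|_R\le4s$, then $|\mathbb E_S[(Y-u)g]-\mathbb E_R[(m-u)g]|\le s^2/8$.*

*Proof.* On the ball $\{g\in\mathcal G:\|g\|_R\le4s\}$, both $g^2$ and $(Y-u)g$ are bounded by $4$ and have second moment at most $64s^2$. Apply Bernstein's inequality, with deviation $s^2/16$, to an $(s^2/128)$-cover of this ball. Both empirical means are then within $s^2/8$ of their expectations on the whole ball. This gives (a) and (c). If $\|g\|_R>4s$, scale $g$ down to norm $4s$. Its squared empirical norm is then at least $15s^2$, which gives (b). □

The second fact is the Chernoff bound. With $O(a^{-1}\log(1/\delta'))$ unlabeled points we can test whether a set is *$a$-heavy*. Except with probability $\delta'$, the answer "yes" implies that the set has probability at least $a$, and "no" implies that it has probability at most $2a$.

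## 4 A General Guarantee for Strictly Convex Losses

Let $\mathcal F$ be as in Section 2. The algorithm receives $\Lambda\ge1$, a resolution $t_0\in(0,1/2]$, and $\varepsilon,\delta\in(0,1/2]$. It also receives positive integers
$$K\ge K(ct_0/\Lambda^2),\qquad H\ge H(ct_0^2/(\Lambda^4K)),$$
where $c>0$ is a small universal constant.

**Theorem 1.** *There is an active learning algorithm such that, for every distribution of $(X,Y)$, the following holds with probability at least $1-\delta$. The algorithm requests*
$$O\left(\frac{\Lambda^{10}K^{5/2}}{t_0^2}\Big(H+\log\frac{K\Lambda\log(2/\varepsilon)}{t_0\delta}\Big)\log^3\frac{\Lambda}{t_0}\,\log\frac1\varepsilon\right)$$
*labels. It uses $\varepsilon^{-1}\mathrm{poly}(K,H,\Lambda,1/t_0,\log\frac1{\varepsilon\delta})$ unlabeled points, oracle calls and other operations. Its output $h$ satisfies*
$$\mathrm{er}(h)\le\mathrm{er}^*(m_0)+\frac t2P(|m_0|\le t)+\frac{32\Lambda^2}{t}\,\mathbb E\big(m_0-\sigma(f)\big)^2+\varepsilon\tag{1}$$
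*simultaneously for all $t\ge t_0$, all $f\in\mathcal F$, all $\Lambda$-links $\sigma$, and all $m_0:\mathcal X\to[-1,1]$ such that $(m-m_0)f\ge0$ everywhere.*

The last condition has a simple meaning. Labels are generated according to $m_0$, and an adversary may then change them to $\mathrm{sign}(f(x))$, with any probability that depends on $x$. The choice $m_0=m$ is always allowed.

For a $d$-dimensional class, the number of labels is $\tilde O(\Lambda^{10}d^{7/2}t_0^{-2}\log(1/\varepsilon))$. Here $\tilde O$ hides factors polylogarithmic in $d$, $\Lambda$, $1/t_0$, $1/\delta$ and $\log(1/\varepsilon)$. We state the consequences for this case.

**Corollary 1.** *Let $\mathcal F$ be $d$-dimensional. Suppose that for some unknown $f\in\mathcal F$ and unknown $\Lambda$-link $\sigma$, and for all $x$,*
$$\mathbb P\big(Y\ne\mathrm{sign}(f(x))\mid X=x\big)\le\bar\eta(x):=\frac{1-\sigma(|f(x)|)}2 .$$
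*Then $\mathrm{er}(h)\le\mathbb E\,\bar\eta(X)+2\varepsilon$ is achieved, with probability at least $1-\delta$, using*

*(a) $\tilde O(\Lambda^{10}d^{7/2}(1-2\eta)^{-2}\log(1/\varepsilon))$ labels, if $\bar\eta\le\eta<1/2$ almost surely;*

*(b) $\tilde O(\Lambda^{10}d^{7/2}(a/\varepsilon)^{2/(1+\beta)}\log(1/\varepsilon))$ labels, if $P(1-2\bar\eta\le t)\le at^\beta$ for all $t>0$.*

*Proof.* Take $m_0=\sigma(f)$ and $t=t_0$ in (1). Use $t_0=1/2-\eta$ for (a), and $t_0=\min\{1/2,(\varepsilon/a)^{1/(1+\beta)}\}$ for (b). □

As in the well-specified case, the hypothesis of (a) keeps $|f|$ away from zero. A passive learner still needs $\Omega(1/\varepsilon)$ labels there, since it can miss a point of probability of order $\varepsilon$.

**Corollary 2.** *Let $\ell$ and $\mathcal F_0$ be as in Section 2.1, with $\mathcal F_0$ $d$-dimensional. With probability at least $1-\delta$, and with constants depending on $\ell$, $B$, $a$ and $\beta$, the following hold.*

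*(a) If $|m|\ge1-2\eta>0$ almost surely, then $\tilde O(d^{7/2}(1-2\eta)^{-2}\log(1/\varepsilon))$ labels give*
$$\mathrm{er}(h)-\mathrm{er}^*(m)\le O\big(A_\ell/(1-2\eta)\big)+\varepsilon .$$

*(b) Under the Tsybakov condition, $n$ labels give*
$$\mathrm{er}(h)-\mathrm{er}^*(m)\le O\big(A_\ell^{(1+\beta)/(2+\beta)}\big)+\tilde O\big((d^{7/2}/n)^{(1+\beta)/2}\big)+\varepsilon,$$
*where $\tilde O$ also hides powers of $\log(n/\varepsilon)$.*

*The algorithm needs no knowledge of $A_\ell$, $a$ or $\beta$.*

*Proof.* Take $m_0=m$ in (1) and apply Lemma 1. For (a), use $t=t_0=1/2-\eta$. For (b), let $t_0$ be the smallest resolution that the budget permits, and use $t=\max\{t_0,A_\ell^{1/(2+\beta)}\}$. If the budget permits no $t_0\le1/2$, the bound is trivial. □

### 4.1 The Algorithm

Let $k=\lceil\log_2(4\Lambda/t_0)\rceil$ and $q=1/(8k)$. The algorithm works at the scales $\rho=1,\frac12,\ldots,2^{1-k}$, all of which exceed $t_0/(4\Lambda)$. At scale $\rho$ it uses
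$$\gamma=\frac{\rho}{40\Lambda},\quad\xi=\frac{\gamma}{160\sqrt K},\quad T=\frac{8\Lambda\rho}q,\quad M=\Big\lceil\frac{16T}\xi\Big\rceil,\quad J=\Big\lceil\frac{512MT^2}{\xi^2}\Big\rceil .$$
For small enough $c$, we have $K\ge K(\gamma/2)$ and $H\ge H(\xi^2/512)$ at every scale.

The algorithm looks for regions with two properties.

- $R$ is **rigid** if every $g\in\mathcal G$ with $\|g\|_R\le4\xi$ satisfies $|g|\le\gamma$ at every point of $R$.
- $R$ is **settled at $u$** if $\mathbb E_R[(m-u)g]\le\xi\max\{\xi,\|g\|_R\}$ for every $g\in\mathcal G$.

All samples below are fresh. Samples from a region are obtained by rejection. The first subroutine finds a rigid region and uses no labels.

**Trim$(W)$.** Set $W_0=W$. For $j=0,1,\ldots$:

1. Draw a sample $S_j$ of $N(5\xi)$ unlabeled points from $P_{W_j}$.
2. Define $O_j\subseteq W_j$ by the following membership rule. Given $x$, ask the oracle to maximize $g(x)$, and then $-g(x)$, subject to $\|g\|_{S_j}\le10\xi$, with tolerance $\gamma/2$. Include $x$ if either returned value exceeds $\gamma/2$.
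3. Set $W_{j+1}=W_j\setminus O_j$. If $O_j$ does not test $\xi^2$-heavy under $P_{W_j}$, return $W_{j+1}$.

The second subroutine handles a region $D$ with $P(D)\le\pi$. It defines $h$ on part of $D$, postpones a small part $U$, and passes a part $D'$ to the next scale.

**Phase$(D,\rho,\pi)$.** Set $U=D$, $D'=\emptyset$, and $p=0$ on $D$. Partition $[-\min\{T,1\},\min\{T,1\}]$ into $M$ intervals of equal length. Repeat:

1. If $J$ updates have been made, or if $\{x\in D:|p(x)|>T\}$ tests $q\pi$-heavy, then *stop early*. That is, set $h=p/(2T)$ on all of $D$, overwriting any values assigned there, and return $(\emptyset,\emptyset)$.
2. Find an interval $I$ such that $W=\{x\in U:p(x)\in I\}$ tests $(q\pi/M)$-heavy. If there is none, return $(U,D')$. Otherwise let $u$ be the midpoint of $I$.
3. Let $R=\mathrm{Trim}(W)$. Request the labels of a sample $S$ of $N(\xi)$ points from $P_R$. Let $\hat g$ maximize $\mathbb E_S[(Y-u)g]$ subject to $\|g\|_S\le2\xi$, with tolerance $\xi^2/8$.
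4. If $\mathbb E_S[(Y-u)\hat g]\ge3\xi^2/4$, *update*: on $R$, replace $p$ by $p+\hat g/64$, clipped to $[-1,1]$.
5. Otherwise remove $R$ from $U$. If $|u|>\rho/4$, set $h=\mathrm{sign}(u)$ on $R$. If $|u|\le\rho/4$, add $R$ to $D'$.

**Main algorithm.** Set $Z=\mathcal X$. For $\pi=1,\frac12,\frac14,\ldots$, as long as $\pi>\varepsilon$, perform the following *sweep*.

1. Set $D=Z$, and then $Z=\emptyset$.
2. For $\rho=1,\frac12,\ldots,2^{1-k}$, compute $(U,D')=\mathrm{Phase}(D,\rho,\pi)$, add $U$ to $Z$, and replace $D$ by $D'$.
3. Set $h=0$ on the final $D$.

After the last sweep, set $h=0$ on $Z$.

The regions and $h$ are represented by the record of the run. They are evaluated at a new point by replaying that record.

Call a run *good* if every use of Lemma 2 and every heaviness test succeeds. The lemmas about the subroutines concern good runs. The probability of a good run is bounded in Section 4.4.

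### 4.2 Finding Rigid Regions

**Lemma 3.** *Trim$(W)$ stops within $1+\xi^{-2}$ rounds. Every $W_j$ has probability at least $P(W)/2$, and the returned region is rigid.*

*Proof.* By Lemma 2(b), each $x\in O_j$ has a witness $g_x\in\mathcal G$ with
$$|g_x(x)|>\gamma/2,\qquad\mathbb E[g_x^2\mathbb 1_{W_j}]\le400\xi^2P(W).$$
Let $O$ be the union of the sets $O_j$ up to some round, and suppose that $P(O)>P(W)/2$. Draw $2K+2\le4K$ independent points $x_i$ from $P_O$. Let $j(i)$ be the round in which $x_i$ was removed, and put
$$Q_i=\sum_{i'\ne i}g_{x_i}(x_{i'})^2\,\mathbb 1[x_{i'}\in W_{j(i)}].$$
Then $\mathbb E[Q_i|x_i]\le3200K\xi^2=\gamma^2/8$, so $Q_i\le(\gamma/2)^2$ with probability at least $1/2$. For some outcome, this holds for at least $K+1$ indices.

Order these points by nonincreasing $j(i)$. Every point that precedes $x_i$ lies in $W_{j(i)}$. The points and their witnesses therefore contradict $K\ge K(\gamma/2)$. This proves the bound on the probabilities. Each round except the last removes at least a $\xi^2$ fraction of what remains, which bounds the number of rounds.

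Let $R=W_{j+1}$ be the returned region, and suppose that $\|g\|_R\le4\xi$. Since $|g|\le2$ and $P_{W_j}(O_j)\le2\xi^2$,
$$\|g\|_{W_j}^2\le16\xi^2+8\xi^2<(5\xi)^2 .$$
Lemma 2(a) gives $\|g\|_{S_j}\le10\xi$. No point of $R$ lies in $O_j$, so $|g|\le\gamma$ on $R$. □

### 4.3 Regions That Are Safe to Label

Fix $t,f,\sigma,m_0$ as in Theorem 1, and put $r=m_0-\sigma(f)$. Call a region $R$, together with the values of $h$ on it, **safe** if
$$\mathbb E_R|m_0|-\mathbb E_R[mh]\le tP_R(|m_0|\le t)+64\Lambda^2\|r\|_R^2/t .$$
Regions of probability zero are ignored.

A sufficient condition for safety is
$$\mathbb E_R[mh]\ge0\quad\text{and}\quad\|m_0\|_R\le\max\{t/2,\ 8\Lambda\|r\|_R\}.\tag{2}$$
Indeed, if $\|m_0\|_R\le t/2$, then $P_R(|m_0|\le t)\ge3/4$, so $\mathbb E_R|m_0|\le tP_R(|m_0|\le t)$. In the other case, use $\mathbb E_R|m_0|\le tP_R(|m_0|\le t)+\|m_0\|_R^2/t$.

We will also use two pointwise inequalities:
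$$|m_0|\le\Lambda|f|+|r|,\qquad|m_0||f|-m_0f\le r^2/2.\tag{3}$$
For the second, the left side vanishes unless $m_0f<0$. In that case $|r|\ge|m_0|+|f|$, so $r^2\ge4|m_0||f|$.

**Lemma 4.** *If $R$ is settled at $u$, then $|\mathbb E_Rm-u|\le\xi$ and $\|f\|_R\le|u|+\xi+\|r\|_R$.*

*Proof.* The constants $g=\pm\xi$ give the first claim. For the second, we may assume that $\|f\|_R\ge\xi$. Since $f^2\le\sigma(f)f$ and $m_0f\le mf$,
$$\|f\|_R^2\le\mathbb E_R[mf]-\mathbb E_R[rf]\le(|u|+\xi+\|r\|_R)\,\|f\|_R.\qquad\square$$

**Lemma 5.** *If $R$ is rigid and settled at $u$, with $|u|>\rho/4$, then $R$ is safe with $h=\mathrm{sign}(u)$.*

*Proof.* All expectations, norms and covariances in this proof are conditional on $R$. Put
$$v=\mathbb Em,\quad\mu=\mathbb Ef,\quad\tau^2=\mathrm{Var}(f),\quad\mu_1=\mathbb E|f|,\quad\tau_1^2=\mathrm{Var}(|f|).$$
By Lemma 4, $v$ has the sign of $u$ and $|v|\ge\rho/5$. Hence $\xi\le|v|/4$ and $\gamma\le|v|/(8\Lambda)$. Lemma 4, and the two hypotheses applied to $f-\mu\in\mathcal G$, give:

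(i) $\|f\|\le\frac32|v|+\|r\|$;

(ii) if $\tau\le4\xi$, then $|f-\mu|\le|v|/(8\Lambda)$ throughout $R$;

(iii) if $\tau>4\xi$, then $\mathrm{Cov}(m,f)\le\xi\tau\le\tau^2/4$.

These facts, and the condition $(m-m_0)f\ge0$, are unchanged if we negate $m,m_0,f$ and $r$. So we may assume that $v>0$ and $h=1$. We must bound $\Delta=\mathbb E|m_0|-v$, and we may assume that $\Delta>0$.

If $\|r\|>v/4$, then (i) and (3) give $\|m_0\|\le8\Lambda\|r\|$, and (2) applies. So suppose that $\|r\|\le v/4$. Then
$$\|f\|\le\tfrac74v,\qquad\|m_0\|\le2\Lambda v,\qquad\mu_1\ge\frac{3v}{4\Lambda}.$$
The last bound follows from $v<\mathbb E|m_0|\le\Lambda\mu_1+\|r\|$. We claim that
$$\Delta\le2\Lambda\|r\|^2/v.\tag{4}$$

*Case 1: $\tau\le4\xi$.* By (ii), $f$ has one sign on $R$, and
$$|f|\ge\mu_1-\frac{v}{4\Lambda}\ge\frac v{2\Lambda}.$$
If $f$ were negative, we would have $m\le m_0\le r$ on $R$, and hence $v\le\|r\|$, a contradiction. So $f$ is positive and $m\ge m_0$ on $R$. By (3),
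$$\Delta\le\mathbb E[|m_0|-m_0]\le\mathbb E\Big[\frac{r^2}{2f}\Big]\le\frac{\Lambda\|r\|^2}v .$$

*Case 2: $\tau>4\xi$.* Because $\sigma(z)-z$ is nondecreasing, $\mathrm{Cov}(\sigma(|f|),|f|)\ge\tau_1^2$. Also $\big||m_0|-\sigma(|f|)\big|\le|r|$. Therefore
$$\mathrm{Cov}(|m_0|,|f|)\ge\tau_1^2-\|r\|\tau_1\ge\tfrac12\tau_1^2-\tfrac12\|r\|^2 .$$
Together with (3), this gives
$$\mathbb E[mf]\ge\mathbb E[m_0f]\ge\mathbb E[|m_0||f|]-\tfrac12\|r\|^2\ge\mu_1\mathbb E|m_0|+\tfrac12\tau_1^2-\|r\|^2 .$$

For an upper bound, note that $\tau^2=\tau_1^2+(\mu_1-\mu)(\mu_1+\mu)$, where $\mu_1-\mu\ge0$ and $\mu_1+\mu\le2\|f\|\le4v$. By (iii),
$$\mathbb E[mf]\le v\mu+\tfrac14\tau^2\le v\mu+\tfrac14\tau_1^2+v(\mu_1-\mu)=v\mu_1+\tfrac14\tau_1^2 .$$
Comparing the two bounds gives $\mu_1\Delta\le\|r\|^2$, which implies (4).

Finally, if $t<4\Lambda v$, then (4) gives $\Delta\le8\Lambda^2\|r\|^2/t$. If $t\ge4\Lambda v$, then $\|m_0\|\le t/2$, and (2) applies. □

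When $r=0$, inequality (4) says that $\Delta\le0$ exactly, although the region was tested only to accuracy $\xi$. This is the source of the exponential savings.

### 4.4 Completing the Proof

**Lemma 6.** *Suppose that $P(D)\le\pi$ and $\|f\|_D\le\rho+\|r\|_D$. Then Phase$(D,\rho,\pi)$ executes Step 3 at most $J+2M/q$ times. It partitions $D$ into safe regions and the returned sets $U$ and $D'$, which satisfy*
$$P(U)\le4q\pi,\qquad\|f\|_{D'}\le\rho/2+\|r\|_{D'}.$$

*Proof.* By Lemma 3, every region $R$ in Step 3 is rigid and has $P(R)\ge q\pi/(2M)$. So Step 5 occurs at most $2M/q$ times. Step 4 occurs at most $J$ times.

*Updates.* Consider
$$\Gamma=\mathbb E\big[(m^2-(m-p)^2)\mathbb 1_D\big]=\mathbb E\big[(2mp-p^2)\mathbb 1_D\big],$$
which is initially $0$. At an update, Lemma 2 gives $\|\hat g\|_R\le4\xi$ and $\mathbb E_R[(m-u)\hat g]\ge\xi^2/2$. Since $|p-u|\le\xi/16$ on $R$, we have $\mathbb E_R[(m-p)\hat g]\ge\xi^2/4$. Clipping cannot increase $|m-p|$, so $\Gamma$ increases by at least
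$$P(R)\Big(\frac2{64}\cdot\frac{\xi^2}4-\frac{16\xi^2}{64^2}\Big)=\frac{P(R)\xi^2}{256}\ge\frac{q\pi\xi^2}{512M}.$$
Rigidity gives $|\hat g|\le\gamma\le T$ on $R$, and only points with $|p|\le T$ are updated. Hence $|p|\le2T$ at all times.

*An early stop.* Either $J$ updates have been made, so that $\Gamma\ge q\pi T^2$, or else $\mathbb E[p^2\mathbb 1_D]\ge q\pi T^2$. In both cases,
$$2\,\mathbb E[mp\mathbb 1_D]=\Gamma+\mathbb E[p^2\mathbb 1_D]\ge q\pi T^2 .$$
The classifier $h=p/(2T)$ therefore has $\mathbb E_D[mh]\ge qT/4=2\Lambda\rho$. The hypothesis and (3) give
$$\|m_0\|_D\le\Lambda\rho+2\Lambda\|r\|_D\le\max\{2\Lambda\rho,\ 4\Lambda\|r\|_D\}.\tag{5}$$
If the first term is the maximum, then $\mathbb E_D|m_0|\le\mathbb E_D[mh]$. Otherwise (2) applies. Thus $D$ is safe.

*A return in Step 2.* The set $U$ is covered by $\{x\in D:|p(x)|>T\}$ and the $M$ level sets. None of these tested heavy, so $P(U)\le2q\pi+M\cdot2q\pi/M=4q\pi$.

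Consider a region $R$ removed in Step 5. By Lemma 2(a) and (c), every $g\in\mathcal G$ with $\|g\|_R\le\xi$ satisfies
$$\mathbb E_R[(m-u)g]\le\big(\tfrac34+\tfrac18+\tfrac18\big)\xi^2=\xi^2 .$$
Scaling any other $g$ down to norm $\xi$ shows that $R$ is settled at $u$. If $|u|>\rho/4$, then $R$ is safe by Lemma 5. Otherwise Lemma 4 gives $\|f\|_R\le\rho/2+\|r\|_R$. By Minkowski's inequality, the same bound holds on $D'$, which is a disjoint union of such regions. □

*Proof of Theorem 1.* Consider a good run, and a sweep that begins with $P(Z)\le\pi$. The norm hypothesis of Lemma 6 holds at $\rho=1$ because $|f|\le1$. The lemma passes it from each scale to the next.

The final $D$ therefore satisfies (5) with $\rho=2^{-k}$, for which $2\Lambda\rho\le t_0/2\le t/2$. It is safe with $h=0$, by (2). The postponed sets have total probability at most $4kq\pi=\pi/2$, so the next sweep also begins as required.

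At the end, $\mathcal X$ is partitioned into safe regions and a set of probability at most $\varepsilon$ on which $h=0$. Summing over the regions, weighted by their probabilities, gives
$$\mathbb E|m_0|-\mathbb E[mh]\le tP(|m_0|\le t)+64\Lambda^2\,\mathbb E[r^2]/t+\varepsilon .$$
Dividing by $2$ gives (1). The definition of a good run does not involve $t,f,\sigma$ or $m_0$, so (1) holds for all of them at once.

We next count labels. We have $T/\xi=O(k\Lambda^2\sqrt K)$, so each phase draws $O(k^3\Lambda^6K^{3/2})$ labeled samples. The sum of $N(\xi)$ over the scales is
$$O\Big(\Lambda^4Kt_0^{-2}\Big(H+\log\frac{K\Lambda}{t_0\delta'}\Big)\Big).$$
There are $\lceil\log_2(1/\varepsilon)\rceil$ sweeps.

It remains to choose $\delta'$. The counting arguments in Lemmas 3 and 6 apply to any initial part of a run in which no failure has occurred. They bound the number of samples and heaviness tests by a quantity $L=\mathrm{poly}(K,\Lambda,1/t_0,\log(2/\varepsilon))$ that does not depend on $\delta'$.

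Every region we sample from has probability at least $q\varepsilon/(2M)$. So, except with probability $\delta'$, a sample of size $N$ needs $O((N+\log(1/\delta'))M/(q\varepsilon))$ unlabeled draws. Take $\delta'=\delta/(2L)$. A union bound over the position of the first failure shows that, with probability at least $1-\delta$, the run is good and these bounds on the draws all hold.

Replaying the record at one point takes $\mathrm{poly}(L)$ oracle calls and function evaluations. This gives the stated bounds on labels, unlabeled points and computation. □

## 5 Lower Bounds for Finite-Dimensional Classes

The bounds in this section apply to all active learners, whether or not they are efficient or proper. The first uses standard constructions (see Castro and Nowak, 2008) to show that both exponents in Corollary 2(b) are optimal. We state it for the quadratic loss.

**Theorem 2.** *Let $\beta>0$, $A\in[0,1]$ and $n\ge1$. There is a $2$-dimensional class $\mathcal F$ with the following property. For every learner that uses $n$ labels, there is a distribution with $P(|m|\le s)\le s^\beta$ for all $s>0$ and $\inf_{f\in\mathcal F}\mathbb E(m-f)^2\le A$, for which*
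$$\mathbb E[\mathrm{er}(h)]-\mathrm{er}^*(m)\ge\tfrac14\max\big\{(6n)^{-(1+\beta)/2},\ A^{(1+\beta)/(2+\beta)}\big\}.$$

*Proof of Theorem 2.* Let $\mathcal X=\{0,1,\ldots,2n\}$, and let $\mathcal F$ consist of the functions into $[-1,1]$ that are constant on $V=\{1,\ldots,2n\}$. For a parameter $t\le1$, spread probability $t^\beta$ uniformly on $V$ and put the rest on $0$. Set $m(0)=1$ and $|m|=t$ on $V$. The noise condition then holds.

First take $t=(6n)^{-1/2}$, with $m\equiv t$ or $m\equiv-t$ on $V$. Both functions lie in $\mathcal F$. Each label contributes at most $3t^2$ to the Kullback–Leibler divergence between the two transcripts, so their total variation distance is at most $1/2$. The two expected excess errors therefore sum to at least $t^{1+\beta}/2$.

Next take $t=A^{1/(2+\beta)}$, and give $m$ independent random signs on $V$. The function $f=\mathbb 1_{\{0\}}$ has $\mathbb E(m-f)^2=A$. At least half of the points of $V$ are never queried, and the expected conditional excess error at each of them is $t/2$. The total is at least $t^{1+\beta}/4$. □

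The second bound adapts the nearly orthogonal vectors used by Du, Kakade, Wang, and Yang (2020).

**Theorem 3.** *Let $\zeta\in(0,1/4]$ and $n\ge1$. There are a marginal $P$ and a class $\mathcal F$ of dimension $O(\zeta^{-2}\log(2n))$ with the following property. For every learner that uses $n$ labels, there are $m$ and $f\in\mathcal F$ with $|m|=1/2$, $mf>0$ and $1/2-\zeta\le|f|\le1/2$ everywhere, for which*
$$\mathbb E[\mathrm{er}(h)]-\mathrm{er}^*(m)\ge\frac1{8(n+1)}.$$

With the identity link, these distributions satisfy the hypotheses of Corollary 1(a). That corollary reaches its benchmark to within an amount smaller than any fixed power of $1/n$. Hence the benchmark cannot be replaced by the Bayes error, even when the model is uniformly within a small constant $\zeta$ of the truth.

The same distributions are exactly well specified for the link $z\mapsto\max\{-\frac12,\min\{\frac12,2z\}\}$. Hence Theorem 1 fails for links that are only monotone and Lipschitz.

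*Proof of Theorem 3.* Let $P$ be uniform on $\{1,\ldots,N\}$, where $N=2(n+1)$. A random choice gives unit vectors $\phi_1,\ldots,\phi_N$ in dimension $O(\zeta^{-2}\log N)$ with $|\langle\phi_i,\phi_j\rangle|\le\zeta/2$ for $i\ne j$. Let $\mathcal F$ be the affine functions of $\phi_i$ with values in $[-1,1]$. Let $m_j$ equal $-1/2$ at $j$ and $1/2$ elsewhere, and put
$$f_j(i)=\frac{1-\zeta}2-\Big(1-\frac\zeta2\Big)\langle\phi_i,\phi_j\rangle .$$
Each pair $(m_j,f_j)$ has the stated properties.

Write $b_i=(1-h(i))/2$. The excess error under $m_j$ is
$$\frac1{2N}\Big(1-2b_j+\sum_ib_i\Big).$$
Say that $h$ *selects* $j$ if $2b_j>\sum_ib_i$. A classifier selects at most one index. If it does not select $j$, its excess error under $m_j$ is at least $1/(2N)$.

Couple the run under $m_j$ with the run under $m\equiv1/2$, so that they agree until $j$ is queried. The latter run queries or selects at most $n+1$ indices. For some $j$, the probability of selecting $j$ under $m_j$ is therefore at most $(n+1)/N=1/2$. The expected excess error for this $j$ is at least $1/(4N)$. □

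## 6 Discussion

The lower bounds of Hanneke and Yang (2010) arise because minimizing a strictly convex risk requires estimating the noise to the final accuracy. Our algorithm estimates it only to a fixed relative accuracy on each region, and it makes no claim about the surrogate risk. For classification, the strictly increasing link that comes with strict convexity is an advantage. It forces any variation of the model to appear either as a detectable correlation or as a reduction in noise. Theorem 3 shows that distribution-free savings can vanish without it.

Several limitations remain. The output is improper. The factor $\Lambda^{10}d^{7/2}$ is unlikely to be optimal, and for the logistic and exponential losses $\Lambda$ grows exponentially with the range $B$. The eluder dimension is also more restrictive than the disagreement coefficients used in the well-specified theory. It enters only through Lemma 3, and we do not know whether a weaker measure would give the same guarantee.
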